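# Lower bounds for simulation and for estimation of the normalizing constant in a penalized Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized Ising model has an interaction parameter $\beta$ and charges $\gamma/a$ for each connected component of area $a$. For $\gamma=0$ it can be simulated, and its normalizing constant estimated, in polynomial time on any finite set of pixels. It is shown that at low temperature both tasks become NP-hard for every $\gamma>0$, however small. The conditions are that the set of pixels may be an arbitrary connected subset of $\mathbf Z^2$, and that $\beta>\log 2$ for the eight neighbour interaction or $\beta>\log 4$ for the four neighbour interaction. Unless NP = RP, no polynomial time algorithm then samples within a fixed total variation distance less than one, or estimates the log normalizing constant for $n$ pixels within $n^\alpha$ for a fixed $\alpha<1$. In the same parameter range an unconditional lower bound is given, on suitable sets of pixels, for Markov chains which insert or remove one component at a time.

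**Keywords:** computational complexity, Ising model, Markov chain Monte Carlo, Markov connected component field, normalizing constant, Peierls argument.

## 1 Introduction

The penalized Ising model of Møller & Waagepetersen (1998) is a prior for binary images which discourages small regions of constant colour. Waagepetersen (1997) proved that it has a phase transition for large $\beta$. He also proposed a Metropolis-Hastings algorithm which inserts and removes whole components, and he estimated the normalizing constant by Monte Carlo. The algorithm is defined for any finite set of pixels, but it was difficult to tune. For the Ising model the corresponding problems are solved: at any temperature and on any graph, polynomial time suffices to estimate the normalizing constant (Jerrum & Sinclair, 1993) and to simulate (Randall & Wilson, 1999). The penalty seems only to strengthen the preference for equal colours, so one might expect such algorithms to exist at least for small $\gamma$.

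In this paper it is shown that they do not exist for any $\gamma>0$, provided that NP $\ne$ RP, that $\beta$ satisfies the low temperature condition (2) below, and that the set of pixels may have any connected shape. The condition includes the values $\beta=0.74$, $\gamma=10$ used in the experiments of Waagepetersen (1997, section 4.3).

The closest hardness results that I know of rely on a hard constraint or on a repulsive interaction. Optimization under connectivity constraints is NP-hard (Vicente, Kolmogorov & Rother, 2008). So is sampling of partitions of a planar graph into two connected parts (Najt, DeFord & Solomon, 2019), and single-site chains for such partitions can be slow on subgraphs of the grid (Frieze & Pegden, 2022). Goldberg, Jerrum & McQuillan (2015) and Guo & Zhang (2026) prove hardness on planar graphs for repulsive two-state models without colour symmetry. Here the penalty is fixed and arbitrarily weak, the colours are symmetric, and the pair interaction is attractive.

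As in Sly (2010) and Goldberg et al. (2015), the phase of a large block will represent a binary variable, and distant pixels on its border will be nearly independent given the phase. What is new are two effects of the slow decay of $\gamma/a$. In section 3 it is shown that a line of pixels of suitable length makes the two blocks it joins prefer *different* colours. This is not enough, since planar Ising models without external field are tractable for couplings of either sign (Barahona, 1982). In section 4 the tiny penalty paid by the blocks themselves is therefore used to let one interaction *cross* another. This gives the result on simulation (Theorem 2), and the normalizing constant is treated in section 5 (Theorem 3). Section 4 also contains a lower bound for Markov chains which needs no complexity assumption (Theorem 1). The contour estimates are proved in the appendix.

## 2 Definitions

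A *window* is a finite set $I\subset\mathbf Z^2$, and an image is an element $x\in\{-1,1\}^I$. The cardinality of a set $K$ of pixels is its area $a(K)$. Distances and diameters refer to the maximum norm, and $Q_r(i)$ is the set of pixels within distance $r$ of $i$. A pixel has four first order and eight second order neighbours.

Let each of $\sim$ and $\approx$ be one of these two neighbour relations. Let $\mathcal K(x)$ be the set of *components* of $x$, that is, of maximal $\sim$-connected sets of constant colour. Let $d(x)$ be the number of unordered pairs $i\approx j$ with $x_i\ne x_j$. The penalized Ising model is $p_I=h_I/Z(I)$, where

$$h_I(x)=\exp\Big(-\beta d(x)-\sum_{K\in\mathcal K(x)}\frac{\gamma}{a(K)}\Big),\qquad Z(I)=\sum_x h_I(x). \tag{1}$$

In the main model of Waagepetersen (1997) both relations are of second order. All four combinations are allowed here. Throughout, $\beta$ and $\gamma$ are fixed and satisfy

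$$\gamma>0,\qquad \beta>\begin{cases}\log 2&\text{if $\approx$ is of second order,}\\ \log 4&\text{if $\approx$ is of first order.}\end{cases} \tag{2}$$

Put $\theta=e^{-\beta}$, $w(a)=e^{-\gamma/a}$ and $w(\infty)=1$. The positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend only on the model. Deleting a pair of neighbours splits at most one component in two, so

$$\text{deleting one pair from the relations changes $\log h_I(x)$ by at most $\beta+2\gamma$.} \tag{3}$$

An algorithm receives a window as a list of pixels. The statement NP = RP means that every problem in NP has a randomized polynomial time algorithm.

## 3 Blocks joined by wires

### 3.1 A single block

Let $k$ be a large integer, let $R=k^2$, and let $k^7\le L\le 2k^7$. A *block* is an $L\times L$ square $B$ in which at most $2k+4$ border pixels are designated as *ports*. The ports are at distance at least $20R$ from each other and from the corners.

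Regard the pixels as unit squares. For an image $x$ on $B$, let $\Gamma(x)$ be the set of unit segments which separate two pixels of different colours. The connected components of the graph $\Gamma(x)$ are the *contours* of $x$. The image is *good* if no contour has more than $R$ vertices.

**Lemma 1** *In a good image exactly one maximal first order connected set of constant colour has diameter at least $R$. Call the component containing it the background $G(x)$. For every $i\in B$ the background meets $Q_{2R}(i)$, and any other component which meets $Q_R(i)$ is contained in $Q_{2R}(i)$.*

Let $\tilde h(x)=h_B(x)/w(a(G(x)))$, so that the background is not penalized. Let $\nu_B=\tilde h/\tilde Z$ be the resulting distribution on good images with background colour 1.

The *mark* $\eta_p$ of a port $p$ records the following for $p$ and for each of its two neighbours along the border: whether the pixel is in the background, and if not, its colour and its component. Coordinates are translated and rotated so that $p$ is the origin and the block lies above it. The marks thus belong to a countable set which does not depend on $k$. For a good image $x$ with background colour $-1$, the marks are those of $-x$. Finally, let $a^\circ$ be the number of background pixels at distance greater than $7R$ from all ports, and let $\bar a$ be its mean under $\nu_B$.

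**Lemma 2** *There is a distribution $\rho$ on marks, under which the port is in the background with positive probability, such that the following holds for all large $k$ and all blocks.*

*i) The probability under $p_B$ that the image is not good is at most $e^{-cR}$.*

*ii) Under $\nu_B$, the joint distribution of the marks and $a^\circ$ is within total variation distance $e^{-cR}$ of the distribution under which they are all independent, the marks have distribution $\rho$, and $a^\circ$ keeps its marginal distribution.*

*iii) Always $a^\circ\ge cL^2/R^2$. Moreover $cL^2\le\bar a\le L^2$, and $\mathbf E|1/a^\circ-1/\bar a|\le C/(kL^2)$ under $\nu_B$.*

Both lemmas are proved in the appendix.

### 3.2 A wire which favours different colours

A *wire* is a straight line of $\ell+2$ pixels, $\ell\ge0$, which crosses the gap between two blocks at right angles, from a port of one to a port of the other. Suppose that the blocks carry good images with background colours $s,s'$, and that the two ports have marks $\eta,\eta'$. For a colouring $\xi$ of the wire, let $g(\xi,s,s',\eta,\eta')$ be the product of

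- a factor $\theta$ for each $\approx$-pair of different colours which contains a pixel of the wire;
- a factor $w(a(K))$ for each component $K$ which meets the wire and contains no background;
- a factor $1/w(a(K'))$ for each component $K'$ of a block, other than its background, which becomes joined to the wire.

The sum over $\xi$ of the mean of $g$, when $\eta,\eta'$ are independent with distribution $\rho$, depends only on $ss'$ and is denoted $\Lambda_\ell(ss')$. The wire is *open* if it connects the two backgrounds, which requires $s=s'$. Let $q$ be the fraction of $\Lambda_\ell(1)$ which comes from open wires.

**Lemma 3** *For every $\ell$ we have $q>0$. For some $\ell$ we have $\Lambda_\ell(1)<\Lambda_\ell(-1)$.*

*Proof:* Consider a block together with the first pixel of the wire, and let this pixel have colour $\sigma s$. Let $b$ be the area of its component in this window, with $b=\infty$ if the component contains the background. The factors of $g$ of the first and third kind which involve the block have a product $g_0(\eta,\sigma)\in[\theta^3,e^{3\gamma}]$. Let $\mu$ be the finite measure on pairs $(\sigma,b)$ obtained by giving $(\eta,\sigma)$ the mass $\rho(\eta)g_0(\eta,\sigma)$. Put

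$$m=\int\sigma\,d\mu,\qquad m'=\int\sigma 1(b<\infty)\,d\mu .$$

Since $b=\infty$ implies $\sigma=1$, we have $m-m'=\mu(b=\infty)$, and this is positive by Lemma 2. Open wires contribute $\mu(b=\infty)^2$ to $\Lambda_\ell(1)$, so $q>0$.

Suppose that the colour changes $r$ times along the wire, so that $ss'=\sigma\sigma'(-1)^r$. If $r=0$, the remaining factor of $g$ is $w(b+b'+\ell)$. If $r\ge1$ it is

$$\theta^r\,w(b+j)\,w(a_1)\cdots w(a_{r-1})\,w(b'+j'),$$

where $j,j'\ge0$, $a_i\ge1$ and $j+a_1+\dots+a_{r-1}+j'=\ell$. Define

$$W(z)=\sum_{a\ge1}w(a)z^a,\qquad A(z)=\sum_{j\ge0}z^j\!\int\sigma w(b+j)\,d\mu,\qquad U(z)=\sum_{j\ge0}z^j\!\iint\sigma\sigma'w(b+b'+j)\,d\mu\,d\mu .$$

These functions are analytic for $|z|<1$. Summing over $r$ gives, for small $|z|$,

$$\sum_{\ell\ge0}\big(\Lambda_\ell(1)-\Lambda_\ell(-1)\big)z^\ell=D(z),\qquad D(z)=U(z)-\frac{A(z)^2}{W(z)+1/\theta}. \tag{4}$$

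The quantity $j(1-w(b+j))$ is bounded by $\gamma$ and tends to $\gamma1(b<\infty)$ as $j\to\infty$. By dominated convergence the $j$'th coefficient of $A$ is therefore $m-\gamma m'/j+o(1/j)$, and similarly for $W$ and $U$. With $y=1-z$ and $\phi=\log(1/y)$ it follows that, as $z\uparrow1$,

$$W=\frac1y-\gamma\phi+o(\phi),\qquad A=\frac my-\gamma m'\phi+o(\phi),\qquad U=\frac{m^2}y-\gamma m'^2\phi+o(\phi).$$

Hence $A^2/(W+1/\theta)=m^2/y+\gamma(m^2-2mm')\phi+o(\phi)$, and

$$D(z)=-\gamma(m-m')^2\phi+o(\phi)\to-\infty. \tag{5}$$

Assume that all coefficients in (4) are nonnegative. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $z_0$ is singular at $z_0$. But $D$ is meromorphic in the unit disc and has no pole in $[0,1)$, where $W\ge0$. So the series converges to $D$ on $[0,1)$, and $D\ge0$ there. This contradicts (5). $\square$

Such an $\ell$ is fixed from now on. Then $c\le g\le C$, and we can write

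$$\Lambda_\ell(ss')=\Lambda e^{-Jss'}\qquad\text{with } J>0 .$$

### 3.3 Networks

A *network* is a window $I$ made of $N$ translates of one block and $N'$ wires. Each port is used at most once, and different pieces have no neighbouring pixels except where a wire meets its two blocks. For $s=(s_B)\in\{-1,1\}^N$, let $Z(s)$ be the sum of $h_I(x)$ over the images which in each block $B$ are good with background colour $s_B$.

Let $\mathbf E_s$ denote expectation when the wires with $s_B=s_{B'}$ are open independently with probability $q$, and all other wires are closed. A *cluster* $\mathcal C$ is a maximal set of blocks connected by open wires. Put $\epsilon=\gamma/\bar a$, which is of order $L^{-2}$.

**Lemma 4** *For large $k$, the probability under $p_I$ that some block is not good is at most $Ne^{-cR}$. Moreover, uniformly in the network and in $s$,*

$$Z(s)=\tilde Z^N\Lambda^{N'}\exp\Big(-J\sum_{\text{wires}}s_Bs_{B'}+O\Big(\frac N{kL^2}\Big)\Big)\;\mathbf E_s\exp\Big(-\epsilon\sum_{\mathcal C}\frac1{|\mathcal C|}\Big). \tag{6}$$

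*Proof:* By (3), detaching a block from its wires changes probabilities by a factor $e^{O(k)}$. Since $R=k^2$, the first claim follows from Lemma 2 i).

Suppose that all blocks are good. By Lemma 1, a component of a block other than its background touches at most one wire. Therefore

$$h_I(x)=\prod_B\tilde h(s_Bx_B)\prod_{\text{wires}}g\;\prod_{\mathcal C}w(a(K_{\mathcal C})),$$

where the clusters are formed by the wires which are open in $x$, and $K_{\mathcal C}$ is the component containing the backgrounds of $\mathcal C$. Three replacements lead from here to (6).

First replace $a(K_{\mathcal C})$ by $a^\circ_{\mathcal C}=\sum_{B\in\mathcal C}a^\circ_B$. The difference lies between 0 and $C|\mathcal C|kR^2$. By Lemma 2 iii), $\log h_I(x)$ changes by $O(NkR^6/L^4)$, which is $O(N/(kL^2))$. Up to this error, $Z(s)/\tilde Z^N$ is the mean, under independent copies of $\nu_B$, of

$$\Phi=\sum_{\text{colourings of the wires}}\ \prod_{\text{wires}}g\;\prod_{\mathcal C}w(a^\circ_{\mathcal C}).$$

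The function $\Phi$ depends only on the marks and on the $a^\circ_B$. Changing the arguments of one block changes $\Phi$ by a factor $e^{O(k)}$. Indeed, it affects at most $2k+4$ factors $g$, opens or closes at most $2k+4$ wires, and alters one area, and each of these changes costs a bounded factor. So we may, one block at a time, replace the distribution of the arguments by the product distribution of Lemma 2 ii). Each step changes the mean by a factor $1+O(e^{Ck-cR})$.

The wires are now independent of each other and of the areas, and the mean of $\Phi$ equals

$$\prod_{\text{wires}}\Lambda_\ell(s_Bs_{B'})\cdot\mathbf E_s\,\mathbf E\prod_{\mathcal C}w(a^\circ_{\mathcal C}),$$

where the inner expectation is over the independent areas.

Finally replace $a^\circ_{\mathcal C}$ by $|\mathcal C|\bar a$. An average lies between its smallest and its largest term, so

$$\Big|\frac1{a^\circ_{\mathcal C}}-\frac1{|\mathcal C|\bar a}\Big|\le\sum_{B\in\mathcal C}\Delta_B,\qquad \Delta_B=\Big|\frac1{a^\circ_B}-\frac1{\bar a}\Big|\le1 .$$

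By Lemma 2 iii), $\mathbf E\exp(\pm\gamma\Delta_B)=1+O(1/(kL^2))$. Taking the product over the blocks gives (6). $\square$

## 4 Simulation

### 4.1 Markov chains with updates of components

Call a transition kernel *one-sided* if it moves from $x$ only to images $y$ with $y\ge x$ or $y\le x$ pixelwise. Single-site updates are one-sided. So is every Metropolis-Hastings update which recolours a set of constant colour, as in Waagepetersen (1997), whatever the proposal probabilities.

**Theorem 1** *Assume (2). There are arbitrarily large connected windows $I$ with the following property. For any sequence of one-sided kernels which preserve $p_I$, there is an initial image from which the chain stays at total variation distance at least $1/3$ from $p_I$ for $\exp(c\,a(I)^{1/14})$ steps.*

*Proof:* Let $I$ consist of two blocks joined by $k$ wires, so that $a(I)$ is of order $k^{14}$. Let $S_+$ and $S_-$ be the sets of images which are good in both blocks with $s=(1,-1)$ and $s=(-1,1)$, respectively. They have the same probability, and by Lemma 4 the remaining images have probability at most $e^{-ck}$.

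If two good images on a block satisfy $y\ge x$ and $x$ has background colour 1, then so has $y$, by Lemma 1. Hence no one-sided move leads from $S_+$ to $S_-$. Start the chain from $p_I(\cdot\,|S_+)$. Its distribution is at all times at most $3p_I$, so it leaves $S_+$ within $T$ steps with probability at most $3Te^{-ck}$. For $T\le e^{ck}/18$ there is thus an initial image from which the chain stays in $S_+$ with probability at least $5/6$, whereas $p_I(S_+)\le1/2$. $\square$

### 4.2 A window which encodes a graph

Let $H$ be a connected graph with vertices $1,\dots,n$, where $n$ is large. Let $u(H)$ be the least number of edges with equally coloured ends in a two-colouring of $H$. To compute $u(H)$ is the maximum cut problem, which is NP-hard (Garey, Johnson & Stockmeyer, 1976).

Put $k=n^{10}$, choose $L\in\{k^7,k^7+1\}$ so that $P=L+\ell+2$ is even, and put $M=n^5L^2$. The blocks are laid as in a brick wall. For $i+j$ even, the block $(i,j)$ in row $i$ and column $j$ has its lower left pixel at $(jP/2,iP)$. Relative to this pixel, the ports are at heights $20R,40R,\dots,20kR$ on the vertical sides, and at abscissae $\lfloor L/4\rfloor$ and $\lfloor L/4\rfloor+P/2$ on the horizontal sides. Thus $(i,j)$ can be joined to $(i,j+2)$ by a *bundle* of $k$ wires, and to each of the four blocks $(i\pm1,j\pm1)$ by one wire.

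It is convenient to use the variables

$$t_{(i,j)}=(-1)^{\lfloor j/2\rfloor}s_{(i,j)} .$$

By (6) a bundle favours $t=t'$. A wire from a block in an even column $j$ has $ss'=tt'$ if it leads to column $j+1$, and $ss'=-tt'$ if it leads to column $j-1$.

For $j$ divisible by 6, the columns $j-1,\dots,j+4$ form a *slot*. A *chain* consists of all blocks of one row in an interval of slots, with consecutive blocks joined by bundles. Each slot will contain exactly one of the following devices, where $i$ is even.

- A *link* is one wire from $(i,j)$ to one of the blocks $(i\pm1,j\pm1)$. According to its direction it favours $t=t'$ or $t\ne t'$.
- A *cell* in row $i$ consists of the two wires from $(i,j)$ to $(i\pm1,j-1)$ and the two wires from $(i,j+2)$ to $(i\pm1,j+3)$. It joins two disjoint triples of blocks.

Give each edge $e=\{v,v'\}$, $v<v'$, its own interval of $2n^4+(v'-v-1)M$ slots, and put these intervals next to each other. A vertex $v$ is represented by a chain $V_v$ in row $2v$ through all the slots. In the interval of $e$ place chains $T_{e,i}$ in the rows $2i+1$ for $v\le i<v'$. Consecutive members of the sequence

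$$V_v,\ T_{e,v},\ \dots,\ T_{e,v'-1},\ V_{v'} \tag{7}$$

are tied together by *bonds*. The first and the last bond each consist of $n^4$ links with a common direction, and *ask* for the relation which these links favour. The bond between $T_{e,i-1}$ and $T_{e,i}$ consists of $M$ cells in row $2i$. It crosses $V_i$, and it asks for different values of $t$ on its two chains.

In the network $I_1$ the directions of the links are chosen so that all bonds in (7) can be satisfied exactly when $t$ differs on $V_v$ and $V_{v'}$. In the network $I_0$ the direction of the last bond of every edge is reversed. Both networks are connected and can be constructed in time polynomial in $n$. They have at most $n^3$ chains, and

$$N=O(n^9L^2),\qquad N\epsilon=O(n^9),\qquad N/(kL^2)=O(1/n). \tag{8}$$

**Lemma 5** *With probability $1-o(1)$ under $p_{I_1}$, all blocks are good, $t$ is constant on every chain, and its values on $V_1,\dots,V_n$ form a maximum cut of $H$. Moreover*

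$$\log Z(I_0)-\log Z(I_1)=2Jn^4u(H)+O(n^3). \tag{9}$$

*Proof:* By Lemma 4, images with a block which is not good have probability $o(1)$. Call $s$ *regular* if $t$ is constant on every chain.

Suppose first that $t\ne t'$ across exactly $r\ge1$ bundles, and use (6) to compare $s$ with any regular $s^*$. The bundles give a factor $e^{-2Jkr}$. The sum of $ss'$ over the four wires of a cell is zero unless one of the $r$ bundles lies within its slot, so the cells give at most $e^{4Jr}$. The links give $e^{O(n^6)}$. The expectation in (6) lies between $e^{-N\epsilon}$ and 1. By (8),

$$Z(s)/Z(s^*)\le\exp\big(-2Jkr+4Jr+O(n^9)\big)\le e^{-Jkr}.$$

There are at most $2^{n^3}N^r$ such $s$. Hence the irregular $s$ have total weight $o(Z(s^*))$.

For regular $s$ all wires in bundles are closed. Each block belongs to at most one device, so apart from the error term, (6) is a constant times a product over the devices. The factor of a link is $e^{J-2\epsilon}$ if it is satisfied, and $e^{-J}((1-q)e^{-2\epsilon}+qe^{-\epsilon/2})$ otherwise. To violate a bond of links therefore lowers $\log Z(s)$ by $n^4(2J+O(\epsilon))$.

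Next consider a cell, and let $t_+$ and $t_-$ be the values of $t$ on the chains above and below it. Its terms $Jss'$ cancel. Exactly one of its upper wires and one of its lower wires join blocks of equal colour, and these two wires belong to the same triple if and only if $t_+=t_-$. Let $\chi,\chi'$ be the indicators that they are open. A triple contributes $3$, $3/2$ or $1/3$ to $\sum1/|\mathcal C|$ when it has 0, 1 or 2 open wires. The six blocks of the cell thus contribute

$$6-\tfrac32(\chi+\chi')+\tfrac13\chi\chi'\,1(t_+=t_-).$$

The factor of the cell is consequently independent of the value of $t$ on the chain which is crossed. Its logarithm is smaller by $q^2\epsilon/3+O(\epsilon^2)$ when $t_+=t_-$ than when $t_+\ne t_-$. Since $M\epsilon\ge\gamma n^5$, to violate a bond of cells lowers $\log Z(s)$ by at least $cn^5$.

Now fix the values of $t$ on $V_1,\dots,V_n$, and suppose that $u$ edges of $H$ have equal values at their ends. In $I_1$ the best choice of the other chains violates one bond of links for each of these edges, and no other bond. It has

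$$\log Z(s)=C_0-2Jn^4u+o(1),$$

where $C_0$ depends only on $k$, $L$ and the numbers of blocks, bundles, links and cells. In $I_0$ all bonds can be satisfied, so the maximum of $\log Z(s)$ is $C_0+o(1)$. There are at most $2^{n^3}$ regular $s$, and both claims follow. $\square$

### 4.3 General algorithms

**Theorem 2** *Assume (2), and let $\delta<1$. Suppose that a randomized polynomial time algorithm returns, for every connected window $I$, an image whose distribution is within total variation distance $\delta$ of $p_I$. Then NP = RP.*

*Proof:* Given $H$, run the algorithm on $I_1$. If the output is good in every block, read off $t$ in one block of each $V_v$. By Lemma 5 this gives a maximum cut with probability at least $1-\delta-o(1)$. Repeat and keep the best cut. This decides with one-sided error whether $H$ has a cut of a given size. $\square$

## 5 Estimation of the normalizing constant

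**Theorem 3** *Assume (2), and let $0<\alpha<1$. Suppose that a randomized polynomial time algorithm returns, for every connected window $I$, a number which with probability at least $3/4$ is within $a(I)^\alpha$ of $\log Z(I)$. Then NP = RP.*

*Proof:* By taking medians, the probability of failure can be made as small as we like. Let $I$ be $I_0$ or $I_1$. Take an integer $r\ge(2a(I))^{\alpha/(1-\alpha)}$ of polynomial size, put $r$ copies of $I$ side by side, and join consecutive copies by one wire in row 2. The new window is connected and has area at most $2ra(I)$. By (3) its value of $\log Z$ is $r\log Z(I)+O(r)$. The error of the algorithm is at most $(2ra(I))^\alpha\le r$, so we obtain $\log Z(I)$ within $O(1)$.

By (9) this yields a number $Y(H)=2Jn^4(u(H)+O(1/n))$. The constant $J$ need not be known. Do the same for the complete graph $H'$ on $n$ vertices, for which $u(H')=\binom n2-\lfloor n^2/4\rfloor$. Then

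$$u(H')\,Y(H)/Y(H')=u(H)+O(1/n),$$

and rounding gives $u(H)$. Thus an NP-hard problem has a polynomial time algorithm with bounded error probability, and it is standard that this implies NP = RP. $\square$

The exponent cannot be raised to 1, as is seen by a decomposition like that of Goldberg et al. (2015). Cut $I$ along a square grid of mesh $r=\lceil\sqrt{\log a(I)}\,\rceil$. Some translate of the grid separates only $O(a(I)/r)$ pairs of neighbours, and the images of each piece can be enumerated in polynomial time. For rational $\beta$ and $\gamma$, (3) shows that this gives $\log Z(I)$ within $O(a(I)/\sqrt{\log a(I)})$.

## 6 Discussion

In the range (2) the worst case complexity of the model jumps at $\gamma=0$, unless NP = RP. By Theorem 1, no tuning makes insertion and removal of single components efficient on all windows. By Theorems 2 and 3, and under the same complexity assumption, neither simulation nor estimation of the normalizing constant can be made efficient on all windows by other methods.

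The hard windows have many holes and their size is a polynomial of very high degree, so nothing is claimed about rectangles or about images of moderate size. The bounds on $\beta$ enter only through Lemma 7 and are probably not optimal. In particular they do not cover the model fitted by Møller & Waagepetersen (1998), which has a first order interaction with $\beta=0.966$.

## A Appendix

This appendix contains the proofs of Lemmas 1 and 2. Until the proof of Lemma 2, $R$ is any large integer and $B$ is any square of side at least $100R$.

A *segment* is the common side of two pixels of $B$, and a *vertex* is an endpoint of a segment. An interior vertex meets four segments and a border vertex meets one. A set $F$ of segments is *admissible* if it has even degree at every interior vertex. Each admissible set equals $\Gamma(x)$ for exactly two images $\pm x$, and we put $\omega(F)=\theta^{d(x)}$.

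This weight is a product over the vertices of $F$. To see this, share each first order pair between the two ends of its segment, and assign each diagonal pair to the vertex between its pixels. A border vertex has weight $\theta^{1/2}$. An interior vertex at which $F$ goes straight, turns, or has degree four has weight $\omega_1$, $\omega_2$ or $\omega_3$, where

$$(\omega_1,\omega_2,\omega_3)=\begin{cases}(\theta^3,\theta^2,\theta^2)&\text{if $\approx$ is of second order,}\\(\theta,\theta,\theta^2)&\text{if $\approx$ is of first order.}\end{cases}$$

Two standard facts of planar duality will be used.

(a) If two pixels are not joined by a first order path of constant colour, they are separated by a simple curve in $\Gamma(x)$ which is closed or has both ends on the border. If the curve has at most $R$ vertices, one of its two sides lies in its bounding rectangle.

(b) Let $i\in B$ and $R\le r\le3R$. An *$r$-barrier* is a first order connected subset of $(B\cap Q_{r+R}(i))\setminus Q_r(i)$ which meets every second order path in $B$ from $Q_r(i)$ to $B\setminus Q_{r+R}(i)$. It has diameter at least $R$. Suppose that a set $F$ of segments contains no path from a corner of a pixel of $B\cap Q_r(i)$ to a corner of a pixel of $B\setminus Q_{r+R}(i)$. Then some $r$-barrier is connected by steps which do not cross $F$. (Follow the outer boundary of the union of $B\cap Q_r(i)$ and the connected parts of $F$ which touch it.) Note that a path of the excluded kind has more than $R$ vertices.

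*Proof of Lemma 1:* By (b), a good image has an $R$-barrier of constant colour around every pixel. This gives existence, and (a) gives uniqueness. All these barriers therefore belong to the background, and no other component can pass them. $\square$

The next lemma is the Peierls estimate of Waagepetersen (1997, section 3), adapted to unions of contours.

**Lemma 6** *If $F$ is a union of contours of $x$ and $\Gamma(x')=\Gamma(x)\setminus F$, then $h_B(x)\le\omega(F)h_B(x')$. The probability that a given admissible $F$ is a union of contours is at most $\omega(F)$ under $p_B$, and at most $e^\gamma\omega(F)$ under $\nu_B$.*

*Proof:* At each vertex either all or none of the segments of $\Gamma(x)$ are removed. So $\theta^{d(x)}=\omega(F)\theta^{d(x')}$, and neighbours of equal colour in $x$ have equal colour in $x'$. Components can thus only merge, which does not increase the penalty. The bounds on probabilities follow because $\Gamma(x)$ is determined by $\Gamma(x')$ and $F$, removal of contours preserves goodness, and $h_B\le\tilde h\le e^\gamma h_B$. $\square$

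**Lemma 7** *There is a $\lambda<1$, depending only on the model, such that for every vertex $v$ and every $j$,*

$$\sum\omega(F)\omega(F')\le64\lambda^{j-1},$$

*where the sum is over admissible $F,F'$ whose union is connected and has $j$ vertices, including $v$.*

*Proof:* Explore $(F,F')$ one vertex at a time, starting at $v$. At the current vertex, reveal which of its segments belong to $F$ and which to $F'$. Then go to the first unvisited endpoint, in a fixed order, of a segment already found in $F\cup F'$. The exploration takes $j$ steps and determines the pair.

Let $\tau=1/2$ in the second order case and $\tau=1/3$ in the first order case. Multiply the weight of a vertex of $F$ by $\tau^{1/2}$ for each segment of $F$ which is first revealed there, and by $\tau^{-1/2}$ for each of its segments in $F$ which was revealed earlier. Do the same for $F'$. The products $\omega(F)$ and $\omega(F')$ are unchanged.

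The first step has at most 64 outcomes, each of weight at most 1. At any later vertex some segments are already known. Consider the sum of the modified weights of the ways to complete $F$ at this vertex. It is at most $f_1$ if a known segment belongs to $F$, and at most $f_0$ otherwise, where $f_1$ and $f_0$ are as follows. The last two columns give the values of $(f_1,f_0)$.

| Vertex | $f_1$ | $f_0$ | Second order, $\theta=\frac12$ | First order, $\theta=\frac14$ |
|---|---|---|---|---|
| interior, 1 known | $\omega_1+2\omega_2+\tau\omega_3$ | $1+\tau(\omega_1+2\omega_2)$ | $\frac34,\ \frac{21}{16}$ | $\frac{37}{48},\ \frac54$ |
| interior, 2 known | $\max(2\omega_2,\ \omega_2/\tau+\omega_3)$ | $1+\tau\omega_2$ | $\frac34,\ \frac98$ | $\frac{13}{16},\ \frac{13}{12}$ |
| interior, 3 or 4 known | $\max(\omega_2/\tau,\ \omega_3/\tau^2)$ | $1$ | $1,\ 1$ | $\frac34,\ 1$ |
| border | $(\theta/\tau)^{1/2}$ | $1$ | $1,\ 1$ | $\frac{\sqrt3}2,\ 1$ |

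In every case $f_1\le1\le f_0$ and $f_1f_0\le1$. The products $f_1f_0$ are strictly increasing in $\theta$, so under (2) they are all at most some $\lambda<1$. At least one of $F$ and $F'$ contains a known segment, so each step after the first has total weight at most $\lambda$. $\square$

The following lemma uses an exchange between two independent copies, in the manner of van den Berg (1993).

**Lemma 8** *Let $B,B'$ be squares of side at least $100R$ which contain $i$ and have the same intersection with $Q_{10R}(i)$. Let $X$ and $X'$ be independent with distributions $\nu_B$ and $\nu_{B'}$. Then the distributions of*

$$(X_{Q_{3R}(i)},X_{B\setminus Q_{4R}(i)})\qquad\text{and}\qquad(X'_{Q_{3R}(i)},X_{B\setminus Q_{4R}(i)})$$

*are within total variation distance $e^{-cR}$.*

*Proof:* Let $\mathcal A$ be the event that $X=X'=1$ on some $3R$-barrier around $i$. A barrier of constant colour lies in the background and so has colour 1. If $\mathcal A$ fails, (b) therefore gives a path in $\Gamma(X)\cup\Gamma(X')$ with more than $R$ vertices, all within distance $4R+1$ of $i$. Let $F$ and $F'$ be the unions of the contours of $X$ and of $X'$ which contain a segment of this path. Their union is connected. Since the images are good, both sets lie in the region where the squares agree. By Lemmas 6 and 7, $\mathcal A$ fails with probability at most $CR^2\lambda^R$.

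On $\mathcal A$, take the first barrier $S$, in a fixed list, on which $X=X'=1$. Exchange $X$ and $X'$ inside $S$, that is, on the pixels which can be reached from $Q_{3R}(i)$ by second order paths avoiding $S$. The set where $X=X'=1$ does not change, so this map is an involution of $\mathcal A$.

No pixel inside $S$ is a neighbour of a pixel outside $S$. Hence every contour, and every component other than the one containing $S$, lies on one side of $S$ and is either exchanged or kept as a whole. The new images are thus good, their backgrounds contain $S$, and $\tilde h(X)\tilde h(X')$ is unchanged. So the involution preserves probability, and the two distributions differ by at most the probability that $\mathcal A$ fails. $\square$

*Proof of Lemma 2:* By Lemma 6, and Lemma 7 with $F'=\emptyset$, the probability in i) is at most $CL^2\lambda^R\le e^{-cR}$.

We next show that

$$\nu_B(i\in G)\ge c\qquad\text{for all } i\in B. \tag{10}$$

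Call a contour *close* if its bounding rectangle contains $i$. By Lemma 7, the weights of all possible close contours have sum at most $\sum_jCj^2\lambda^j\le C$. Removing all close contours from a good image gives a good image in which $i\in G$, by (a). By Lemma 6, the images which lead to a given result have total weight at most $e^\gamma\prod_{F\text{ close}}(1+\omega(F))\le C$ times the weight of that result. This proves (10).

By Lemma 1, whether $i\in G$ is determined by the image on $Q_{2R+1}(i)$, and so is the mark if $i$ is a port. For a port $p$, the other marks and $a^\circ$ are therefore determined by the image outside $Q_{4R}(p)$. Apply Lemma 8 with $B'=B$ to one port after the other. This shows that the joint distribution in ii) is within $(2k+4)e^{-cR}$ of the product of its marginals.

To identify the marginals, compare a port of a block with parameter $k$ and a port of a block $B'$ with parameter $k$ or $k+1$. By Lemmas 6 and 7, using $R=k^2$ in the definition of goodness for $B'$ changes $\nu_{B'}$ by at most $e^{-ck^2}$ in total variation. After a translation and a rotation Lemma 8 applies, so the distributions of the two marks are within $e^{-ck^2}$. These bounds are summable in $k$. Hence all the marginals are within $e^{-cR}$ of a single limit $\rho$, which has the required property by (10). This proves ii).

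The background meets every set $Q_{2R}(i)$, so $a^\circ\ge cL^2/R^2$, and (10) gives $\bar a\ge cL^2$. By Lemma 8, the indicators of $i\in G$ and $i'\in G$ have covariance at most $e^{-cR}$ when $i$ and $i'$ are more than $7R$ apart. So $a^\circ$ has variance $O(L^2R^2)$, and

$$\mathbf E\Big|\frac1{a^\circ}-\frac1{\bar a}\Big|\le\frac{CR^2}{L^4}\,\mathbf E|a^\circ-\bar a|\le\frac{CR^3}{L^3}\le\frac C{kL^2}.\qquad\square$$
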